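# Learning to Reposition When Vehicles Are Rented More Than Once a Day

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a vehicle sharing network with $n$ locations that is repositioned every night and serves $H$ rounds of rentals every day. The operator observes sales but not lost demand. We ask whether reusing vehicles within the day makes the best base-stock level harder to learn. Jiang, Sun, and Shen (2025), who introduced the model, state a regret bound of $O(n^{2.5}H\sqrt T)$ over $T$ days. We show that no algorithm attains this bound, even with free repositioning and i.i.d. days. Square-root regret already fails for $H=2$ and $n=6$. For every fixed $H$, the regret exponent on large networks is at least $1-1/H-o(1)$. For $n\ge4$ and $H\ge70\log_2T$, the minimax regret is $HT^{(n-2)/(n-1)}$ up to logarithmic factors. The matching algorithm replays each day for smaller fleets and works for arbitrary costs.

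## 1. Introduction

Many carsharing operators move vehicles only at night. During the day, a car that one customer drives downtown is picked up by a second customer, and later by a third. The operator chooses the morning supply, and customers determine every later supply.

This changes what sales data reveal. With one rental per day, demand is censored at a level that the operator chose. With several, evening demand is censored at a level set by morning demand, which is itself censored and may be correlated with it.

Jiang, Sun, and Shen (2025), henceforth JSS, obtain $O(n^{2.5}\sqrt T)$ regret for one rental per period, under a cost condition that makes a surrogate cost convex. Their Theorem 9 states that $H$ rental subperiods only multiply this bound by $H$. We ask a different question: *can the number of rentals between repositionings change the exponent of $T$?* We find that it can move the exponent arbitrarily close to one.

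### 1.1. Main Contributions

1. **One Reuse Rules Out Square-Root Regret.** For $H=2$, the minimax regret is $\Omega(T^{\frac23\cdot\frac{n-2}{n-1}})$ (Theorem 1). The instances satisfy the cost condition, so Theorem 9 of JSS cannot be repaired by changing the algorithm. Their single-rental guarantee is unaffected.

2. **Further Reuse Drives the Exponent to One.** For fixed $H\ge3$, the exponent is at least $1-1/H-O(\sqrt{H/n})$ (Theorem 2). This holds with known, deterministic routing and rentals that last one subperiod.

3. **The Exact Exponent for Long Days.** For every $H$ and $n\ge4$, regret $\widetilde O(HT^{(n-2)/(n-1)})$ is achievable (Theorem 3). This is optimal once $H\ge70\log_2T$ (Theorem 4).

### 1.2. Related Literature

*Decision-Making with Censored Demand.* JSS is the closest work, and its lower bound has order $\sqrt T$ in the horizon. Lugosi et al. (2017) and Bachoc et al. (2025) study censored allocation problems in which a unit is used once per round. Han et al. (2026) and Qin et al. (2026) study multistage inventory control at a single location. In survival analysis, Tsiatis (1975) showed that dependent censoring can conceal a joint law. In our setting the value of every action is identifiable, and the issue is the learning rate.

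*Nonparametric Online Learning.* Lipschitz bandit methods give the exponent $n/(n+1)$ on the simplex (Kleinberg et al. 2008, JSS Section 6.1). Our upper bound adapts chaining under one-sided feedback (Cesa-Bianchi et al. 2017) and slow movement on a tree (Koren et al. 2017). Evaluating lower stock levels from sales data is a standard inventory technique (e.g., Yuan et al. 2021).

*Lower Bound Techniques.* Lower bounds for general Lipschitz losses do not transfer to our problem. The loss must be generated by rental dynamics, and the operator sees every intermediate sale. Our constructions hide the optimum from such an observer. They use the averaging argument of Auer et al. (2002), parities as in Kearns (1998), limited independence from polynomials (Joffe 1974), and repeated folding as in neural network theory (Montúfar et al. 2014, Telgarsky 2016).

## 2. Model

*Inventory Network.* We use the model of JSS, Section 6.4. The fleet is divisible and has mass one, so inventory vectors lie in the simplex $\Delta_{n-1}$. Write $m=n-1$ and $|z|=\|z\|_1$.

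A day is a sequence $\omega=(d^k,P^k)_{k=1}^H$ of demand vectors and substochastic routing matrices, with $P^H$ stochastic. Days are i.i.d. with an unknown law. Dependence within a day is unrestricted.

*Inventory Update.* From a morning inventory $z\ge0$, set $x^1=z$ and $\gamma^1=0$. Sales $w^k$, available vehicles $x^k$ and outstanding vehicles $\gamma^k$ satisfy

$$w^k=\min(x^k,d^k),\quad x^{k+1}=(x^k-d^k)^++(P^k)^\top(w^k+\gamma^k),\quad \gamma^{k+1}=(w^k+\gamma^k)\circ(\mathbf 1-P^k\mathbf 1).\tag{1}$$

A demand of 1 rents every available vehicle at its location.

*Cost Structure.* Let $l_{ij}\in[0,\bar l]$ be the unit lost-sales costs. Following JSS, we drop a policy-independent term and credit the day with the revenue

$$R(z,\omega)=\sum_{k,i,j}l_{ij}P^k_{ij}w^k_i.$$

On day $t$ the operator repositions from $x_t$ to $y_t\in\Delta_{n-1}$ and pays $M(y_t-x_t)-R(y_t,\omega_t)$. Here $M$ is the minimum flow cost for unit costs $c_{ij}\in[0,\bar c]$. The operator observes all sales and routing matrices, and $x_{t+1}$ is the final inventory $x^{H+1}$.

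*Regret Definition.* A base-stock policy repositions to the same vector every day. $\mathrm{Regret}(T)$ is the expected cost of an algorithm minus the smallest expected cost of a base-stock policy.

All our lower bounds use the costs

$$c_{ij}=0,\qquad l_{ij}=1+\mathbf 1\{j=1\}.\tag{2}$$

Thus trips to location 1 are worth 2 and other trips are worth 1. The cost condition of JSS, $\sum_jP^k_{ij}(l_{ij}-c_{ji})\ge0$ for all $i,k$, then holds. Let $\mathrm{Regret}^*(n,H,T)$ be the minimax regret under (2), over randomized algorithms and laws of $\omega$.

## 3. Lower Bounds with a Fixed Number of Subperiods

### 3.1. Challenge of Vehicle Reuse

The convexity argument for Theorem 9 of JSS replaces $w^k=\min(x^k,d^k)$ by two inequalities. This lets the operator refuse customers, which can be profitable when $H\ge2$.

**Example 1.** Let $n\ge3$ and $H=2$, with demand only at location $n$. Morning demand is $a\in[0,1]$, bound for location 2. Evening demand is 1, bound for location 1. Under (2),

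$$R(y,\omega)=y_n+(y_n-a)^+.$$

The cost $-R$ is not convex when $0<a<1$. The relaxation refuses the morning customers and reports $2y_n$.

The example shows that one proof fails. The next theorem shows that the obstacle is statistical.

**Theorem 1 (Two Subperiods).** *For every fixed $n\ge3$,*

$$\mathrm{Regret}^*(n,2,T)=\Omega\Big(T^{\frac23\cdot\frac{n-2}{n-1}}\Big).$$

The exponent exceeds $1/2$ for $n\ge6$. The hard instance is a commute, in which morning customers drive to a hub. Evening demand at the hub is visible only when almost the whole fleet has arrived, and on those days the morning demands are almost all censored. The best base-stock level depends on the correlation between the two.

### 3.2. Challenge of Repeated Reuse

**Theorem 2 (Any Fixed Number of Subperiods).** *Fix integers $H\ge3$, $s\ge1$ and $n\ge2Hs^2$. Then*

$$\mathrm{Regret}^*(n,H,T)=\Omega\big(T^{1-1/H-2/s}\big).$$

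*This holds even if the routing matrices are known and nonrandom and every rental lasts one subperiod.*

The fleet in this construction passes through layers of *gates*. A gate compares one coordinate of $y$ with a random threshold, in a random direction. It sells out with probability $1/2$ wherever the threshold lies, so a sellout says nothing about its position.

A gate that does not sell out reveals its threshold, but it also strands vehicles. Unless very few are stranded, the shortage makes all later layers sell out. The operator therefore sees about one layer of thresholds per day, while the optimum is encoded in the joint law of all layers.

## 4. Online Repositioning with Tight Regret Guarantee

### 4.1. Replaying Smaller Fleets

We use the surrogate cost of JSS, extended to fleets of any size:

$$f(z,\omega)=M\big(z-x^{H+1}(z)\big)-R(z,\omega).$$

Let $\Lambda=\bar c+H\bar l$.

**Lemma 1 (Replay).** *If $0\le z\le z'$, then $f(z,\omega)$ can be computed from the data observed under $z'$, and $|f(z',\omega)-f(z,\omega)|\le\Lambda(|z'|-|z|)$.*

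No base-stock level dominates another. However, nearby levels dominate a common, slightly smaller fleet, and so they can share data. Define

$$[y]_0=0,\qquad [y]_\ell=\frac{\lfloor n2^\ell y\rfloor}{n2^\ell}\quad(\ell\ge1).$$

As $y$ ranges over $\Delta_{n-1}$, these vectors form a tree in which $[y]_\ell$ is a level-$\ell$ node with parent $[y]_{\ell-1}$. Moreover,

$$[y]_{\ell-1}\le[y]_\ell\le y,\qquad 1-|[y]_\ell|\le2^{-\ell}.\tag{3}$$

### 4.2. Algorithm Design

Set $K_\ell=(17\cdot2^\ell)^m$ and $s_\ell=2^{1-\ell}\Lambda$. Let $L$ be the largest positive integer with $K_L\le T/\log T$. If there is none, use any fixed base-stock level. Let $\tau_\ell$ be the largest power of two not exceeding $\sqrt{T/K_\ell}$.

**Algorithm 1.** Set $B(v)=-s_\ell$ at each node $v$ of level $\ell=1,\dots,L$. Let $v_0$ be the root, with $B(v_0)=0$. On day $t$:

1. Set $U(v)=B(v)$ at level $L$, and $U(v)=B(v)+\min_{v'\text{ child of }v}U(v')$ elsewhere.
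2. For $\ell=1,\dots,L$: if $\tau_\ell$ divides $t-1$, let $v_\ell$ be a child of $v_{\ell-1}$ that minimizes $U$. Otherwise keep $v_\ell$.
3. Reposition to a fixed representative $y_t$ with $[y_t]_L=v_L$.
4. For each $\ell$, record $f(v_\ell,\omega_t)-f(v_{\ell-1},\omega_t)$ at $v_\ell$. If this node now has $N$ records with mean $\hat g$, replace $B(v_\ell)$ by $\max\{B(v_\ell),\ \hat g-s_\ell\sqrt{6\log T/N}\}$.

The selected nodes always form a path, because $\tau_\ell$ divides $\tau_{\ell-1}$.

### 4.3. Tight Regret Guarantee

**Theorem 3 (Upper Bound).** *There is an absolute constant $C$ such that, for all costs, all $H$ and all $T\ge3$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le C\Lambda\cdot\begin{cases}\sqrt{T\log T},&n=2,\\ \sqrt T(\log T)^{3/2},&n=3,\\ T^{\frac{n-2}{n-1}}(\log T)^{\frac1{n-1}},&n\ge4.\end{cases}$$

**Theorem 4 (Matching Lower Bound).** *For every $n\ge4$ there are $C_n,T_n>0$ such that, whenever $T\ge T_n$ and $H\ge70\log_2T$,*

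$$\mathrm{Regret}^*(n,H,T)\ge\frac{H\,T^{\frac{n-2}{n-1}}}{C_n\log T}.$$

In the proof, rentals repeatedly fold the simplex. Each fold reveals one of two random bits, according to the side on which the inventory lies. After $O(\log T)$ folds there are more than $T$ cells, each seeing a different set of bits. Only one cell sees the set whose parity predicts the rest of the day's demand.

**Remark 1.** Theorem 4 is the only lower bound that uses rentals lasting several subperiods. Its proof also works with $l_{ij}=\mathbf 1\{i=j\}$. Those rentals are all one-way, so they then earn nothing however long rentals are credited.

## 5. Conclusion

Reusing vehicles between repositionings creates a curse of dimensionality that the cost condition does not remove. We have determined its exponent when the day has logarithmically many subperiods.

For fixed $H$, our upper and lower exponents do not match. In particular, we do not know whether the exponent stays bounded away from one as $n$ grows. The hard instances use finely tuned dependence within the day, so they do not preclude good performance on typical data. They show that a general square-root guarantee needs further assumptions.

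---

# Supplemental Materials

## A. Proofs of the Lower Bounds

Throughout, unspecified demands are zero. Unspecified routing rows are round trips, except where stated in A.4.

### A.1. Technical Lemma

Consider a reference law $\mu_0$ and $K$ alternatives $\mu_\sigma$. Let $V_\sigma(y)$ be the expected daily revenue under $\mu_\sigma$. A *signal* is a function of $y$ and the day's random variables.

**Lemma A.1.** *Let $c=0$. Suppose there are weights $\varphi_\sigma(y)\ge0$ with $\sum_\sigma\varphi_\sigma(y)\le1$, and constants $\bar V,\alpha,B,\beta,\kappa$, such that for all alternatives $\sigma$ and all $y$:*

1. *$V_\sigma(y)\le\bar V+B\alpha\varphi_\sigma(y)$, and $\max V_\sigma\ge\bar V+\alpha$.*
2. *The observed data equal a fixed function of $y$ and the signal, except with $\mu_\sigma$-probability at most $\beta$.*
3. *The laws of the signal satisfy $\mathrm{KL}(\mu_0\|\mu_\sigma)\le\kappa\varphi_\sigma(y)$.*

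*If $1/K+\sqrt{\kappa T/K}+\beta T\le1/(2B)$, then every algorithm has regret at least $\alpha T/2$ under some $\mu_\sigma$.*

*Proof.* Run the algorithm on data reconstructed from the signals, and let $\Phi_\sigma=T^{-1}\sum_t\varphi_\sigma(y_t)\in[0,1]$. The chain rule and Pinsker's inequality give

$$\mathbb E_\sigma\Phi_\sigma\le\mathbb E_0\Phi_\sigma+\sqrt{\kappa T\,\mathbb E_0\Phi_\sigma}.$$

Since $\sum_\sigma\Phi_\sigma\le1$, some $\sigma$ has $\mathbb E_0\Phi_\sigma\le1/K$. Under $\mu_\sigma$, the run on the true data differs with probability at most $\beta T$. That run therefore has $\mathbb E_\sigma\Phi_\sigma\le1/(2B)$. By condition 1, its regret is at least $\alpha T(1-B\,\mathbb E_\sigma\Phi_\sigma)\ge\alpha T/2$. ∎

To check condition 3, we use $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. If the likelihood ratio of the signal is $1+X$ with $|X|\le1/2$, this gives

$$\mathrm{KL}(\mu_0\|\mu_\sigma)\le\mathbb E_0X^2.\tag{A.1}$$

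### A.2. Proof of Theorem 1

Call location $n$ the hub. Let $r>0$ be small and $\delta=r^2$.

*Reference law.* With probability $1/2$, the day is a commuting day. Draw independent unit exponentials $E_1,\dots,E_m$ and a uniform sign $\varepsilon$.

- In the morning, location $j\le m$ has demand $d_j=(E_j-\delta)^+$, bound for the hub.
- In the evening, each $j\le m$ has demand 1, bound for location 1. The hub has round-trip demand $1-\delta\mathbf 1\{\varepsilon=-1\}$.

With $D=\sum_{j\le m}(y_j-d_j)^+$, the revenue is

$$(1-y_n-D)+2D+\min\big(1-D,\,1-\delta\mathbf 1\{\varepsilon=-1\}\big)=2-y_n-\mathbf 1\{\varepsilon=-1\}(\delta-D)^+.\tag{A.2}$$

Let $D'=\sum_j(y_j+\delta-E_j)^+$, so that $D'\ge D$. The two differ only if some $E_j<\delta$, and then $D\ge y_j$. Hence $(\delta-D)^+\ge(\delta-D')^+$, with equality when $y_j\ge\delta$ for all $j\le m$.

On $[0,\delta)$, the $j$th summand of $D'$ has an atom $e^{-y_j-\delta}$ at zero and density $e^{-y_j-\delta}e^u$. Since $\sum_{j\le m}y_j=1-y_n$, it follows that $\mathbb E(\delta-D')^+=\nu e^{y_n}$ for a constant $\nu\le\delta/e$.

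With the remaining probability $1/2$, the day is that of Example 1. Its demand $a\in[0,1]$ satisfies $\Pr(a\le u)=\nu e^u/2$ for $0\le u<1$, so its expected revenue is $y_n+\nu(e^{y_n}-1)/2$. Averaging the two types gives

$$V_0(y)\le\bar V:=1-\nu/4,\quad\text{with equality if }y_j\ge\delta\text{ for all }j\le m.$$

*Alternatives.* Let $\sigma$ range over $\{4r,8r,\dots,4r\lfloor1/(4mr)\rfloor\}^m$, so that $K\ge(8mr)^{-m}$. Let $\varphi_\sigma$ be the indicator that $|y_j-\sigma_j|<2r$ for all $j\le m$. These sets are disjoint. Put

$$\psi(u)=e^{u-r}\operatorname{sign}(u)\mathbf 1\{|u|\le r\}\in[-1,1].$$

Define $\mu_\sigma$ by multiplying the density on commuting days by $1+\frac\varepsilon2\prod_j\psi(d_j-\sigma_j)$.

*Information.* The signal contains the day type, and $a$ on the second type of day. On commuting days it contains each $\min(y_j,d_j)$, and also $\varepsilon$ if $D<\delta$. When $D\ge\delta$ the hub sells out for both signs, so $\beta=0$.

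Direct integration gives

$$h_j:=\mathbb E_0[\psi(d_j-\sigma_j)\mid d_j\ge y_j]=e^{y_j-\sigma_j-r}\big(r-|y_j-\sigma_j|\big)^+\in[0,r].$$

The likelihood ratio of the signal is $1+\varepsilon\Psi/2$ on commuting days and 1 otherwise, where

$$\Psi=\mathbf 1\{D<\delta\}\prod_{j:\,d_j<y_j}\psi(d_j-\sigma_j)\prod_{j:\,d_j\ge y_j}h_j.$$

When $D<\delta$, every uncensored $d_j$ lies in $(y_j-\delta,y_j)$. Hence $\Psi=0$ unless $\varphi_\sigma(y)=1$, and in that case each such interval has probability at most $\delta$. Conditionally on a commuting day, independence gives

$$\mathbb E_0\Psi^2\le(r^2+\delta)^m,\qquad\mathbb E_0|\Psi|\le(r+\delta)^m.$$

By (A.1), we may take $\kappa=(2r^2)^m$.

*Revenue gap.* By (A.2),

$$V_\sigma(y)-V_0(y)=\tfrac18\mathbb E_0[\Psi(\delta-D)^+]\le\tfrac18\delta(2r)^m\varphi_\sigma(y).$$

Take $y=(\sigma,1-|\sigma|)$. The event that all $d_j\ge y_j$ contributes $\delta\prod_j(re^{-\sigma_j-\delta-r})\ge e^{-2}\delta r^m$ to the expectation. Its complement contributes at most $\delta[(r+\delta)^m-r^m]=o(\delta r^m)$ in absolute value. For small $r$, condition 1 thus holds with $\alpha=r^{m+2}/80$ and $B=10\cdot2^m$.

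Finally, $\kappa T/K\le(16m)^mr^{3m}T$. Choose $r$ to be a small constant times $T^{-1/(3m)}$. Lemma A.1 gives regret $\Omega(T^{1-(m+2)/(3m)})$, which is the stated rate. ∎

### A.3. Proof of Theorem 2

*Parameters.* There are $g=H-2$ layers of $q=s^2$ gates each. Index the gates by $i=1,\dots,G$, where $G=gq$. Gate $i$ uses two locations $i^+$ and $i^-$, and one further location is the hub. Since $n\ge2G+2$, these can be distinct and different from location 1.

For a large prime $Q$, set

$$J=Hs,\quad r=\frac1{GQ},\quad\delta=Q^{-(s+3)},\quad p=Q^{-(q+J)},\quad\theta=\frac{16q\delta}r=16qG\,Q^{-(s+2)}.$$

We take $Q>G$ large enough that $\theta Q\le1$. Let $\lambda_k=\lambda_1\delta^{k-1}$ and $W_k=q(\lambda_1+\dots+\lambda_k)$, normalized so that $W_g=1$. Then $\lambda_1\ge1/(2q)$. Put $W_0=0$, and $z_a=(a+\frac12)r$ for $a\in\{0,\dots,Q-1\}=\mathbb F_Q$.

*Reference law.* Gate $i$ has a cell $a_i\in\mathbb F_Q$, signs $b_i,\tau_i$, and a radius $\rho_i\in[r/8,r/4]$. There is one more sign $\varepsilon$. Under $\mu_0$, all these variables are independent and uniform. Define

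$$e_i=\tau_i(y_i-z_{a_i})-b_i\rho_i\le1.$$

The day proceeds as follows.

- **Subperiod 1.** All demands are 1. For each gate $i$ in layer $k$, location $i$ sends a fraction $\lambda_k$ of its rentals to $i^+$, and every other location sends a fraction $\lambda_k$ to $i^-$. The rows sum to $W_g=1$. The gate now holds $\lambda_ky_i$ and $\lambda_k(1-y_i)$.
- **Subperiod $k+1$, for $k=1,\dots,g$.** Consider gate $i$ in layer $k$. If $\tau_i=1$, location $i^+$ has demand $W_{k-1}/(2q)+\lambda_k(z_{a_i}+b_i\rho_i)$. If $\tau_i=-1$, location $i^-$ has demand $W_{k-1}/(2q)+\lambda_k(1-z_{a_i}+b_i\rho_i)$. The gate's other location has demand 1. These rentals are spread evenly over the $2q$ locations of the next layer, or go to the hub if $k=g$. Earlier layers have round-trip demand 1.
- **Subperiod $H$.** Every gate location has demand 1, bound for location 1. The hub has round-trip demand $1-\lambda_{g+1}\mathbf 1\{\varepsilon=-1\}$.

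Let $D_k$ be the mass left behind in layers $1,\dots,k$, with $D_0=0$. Layer $k$ forwards $W_k-D_k$. Hence gate $i$ in layer $k$ leaves behind

$$\big(\lambda_ke_i-D_{k-1}/(2q)\big)^+.\tag{A.3}$$

Subperiod 1 earns 1, and subperiod $k+1$ earns $W_k-D_k+D_{k-1}$. The last subperiod earns $1+D_g-\mathbf 1\{\varepsilon=-1\}(\lambda_{g+1}-D_g)^+$. Summing gives, for a constant $R_0$,

$$R=R_0-\mathbf 1\{\varepsilon=-1\}(\lambda_{g+1}-D_g)^+.\tag{A.4}$$

*Alternatives.* For $\sigma\in\mathbb F_Q^G$, draw a uniform polynomial $\pi$ over $\mathbb F_Q$ of degree less than $q+J$, and set $a_i=\sigma_i+\pi(i)$. By interpolation, any collection of at most $q+J$ cells is independent and uniform. The variables $b_i,\tau_i,\rho_i$ are drawn independently as before.

The zero polynomial has probability $p$. On that event, give $\varepsilon$ conditional mean $\frac12\prod_ib_i$. Otherwise $\varepsilon$ is uniform. Thus $K=Q^G$. Let $\varphi_\sigma$ be the indicator that $|y_i-z_{\sigma_i}|<r/2$ for all $i\le G$.

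*Signal.* Say that gate $i$ *passes* if $e_i\le0$, *grazes* if $0<e_i\le2q\delta$, and *fails* otherwise. If gate $i$ in layer $k$ fails, then (A.3) gives $D_k\ge\lambda_ke_i>2q\lambda_{k+1}$. All later layers and the hub then sell out.

The signal lists the nonpassing gates, with their four variables, up to and including the first layer that contains a failure. If no gate fails, it covers all layers and includes $\varepsilon$. By (A.3), this information determines all sales.

If the list has more than $J$ grazing gates, replace the signal by a symbol $\bot$. Given all variables other than the radii, gates graze independently, each with probability at most $\theta$. So condition 2 holds with $\beta=2^G\theta^{J+1}$.

*Information.* Averaging over the signs $\tau_i,b_i$ gives, almost surely,

$$\Pr(\text{pass}\mid a_i,\rho_i)=\tfrac12,\qquad\mathbb E[b_i\mathbf 1\{\text{pass}\}\mid a_i,\rho_i]=\tfrac12\mathbf 1\{|y_i-z_{a_i}|<\rho_i\}.\tag{A.5}$$

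A signal other than $\bot$ lists at most $q+J$ gates, whose cells are jointly uniform. Each passing gate that it covers contributes a factor $1/2$, whatever its cell. Therefore, without the bias in $\varepsilon$, the signal would have the same law under $\mu_\sigma$ as under $\mu_0$. This includes the probability of $\bot$, by taking complements.

The bias adds the signed measure $\frac p2\varepsilon\prod_ib_i\,d\mu_0(\,\cdot\mid a=\sigma)$, which vanishes on signals that omit $\varepsilon$. Let $h_i=\Pr(\rho_i>|y_i-z_{\sigma_i}|)$. On a signal that includes $\varepsilon$ and has grazing set $S$, (A.5) shows that the likelihood ratio is $1+X$, where

$$X=\frac p2\,\varepsilon\prod_{i\in S}\big(Qb_i\mathbf 1\{a_i=\sigma_i\}\big)\prod_{i\notin S}h_i.$$

Since $|S|\le J$, we have $|X|\le1/2$. Since $2q\delta<r/8$, a grazing gate has $|y_i-z_{a_i}|<r/2$. Hence $X=0$ unless $\varphi_\sigma(y)=1$.

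Under $\mu_0$, the events that gate $i$ grazes with $a_i=\sigma_i$ are independent, each with probability at most $\theta/Q$. Thus

$$\mathbb E_0X^2\le p^2\sum_S(\theta Q)^{|S|}\le2^Gp^2=:\kappa.$$

*Revenue gap.* If all gates pass, then $D_g=0$. By (A.4) and (A.5),

$$V_\sigma(y)\le R_0-\lambda_{g+1}\Pr\nolimits_\sigma(\text{all pass},\ \varepsilon=-1)=R_0-2^{-G-1}\lambda_{g+1}\Big(1-\frac p2\prod_ih_i\Big).$$

Take $y_i=z_{\sigma_i}$ for $i\le G$, with the remaining mass at location $n$. Then every $h_i=1$. No gate can graze, because $|e_i|\ge r/8$, so the inequality is an equality. Condition 1 holds with

$$\bar V=R_0-2^{-G-1}\lambda_{g+1},\qquad\alpha=2^{-G-2}p\lambda_{g+1},\qquad B=1.$$

*Choice of $Q$.* Since $G+2q+2J=J(s+2)$, we have $\kappa T/K=2^GTQ^{-J(s+2)}$. By Bertrand's postulate, choose $Q$ between $(2^{G+4}T)^{1/(J(s+2))}$ and twice that number. Then $\sqrt{\kappa T/K}\le1/4$, while $1/K\to0$ and $\beta T=O(Q^{-(s+2)})\to0$.

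Lemma A.1 gives regret $\Omega(TQ^{-(q+J)-g(s+3)})$. The theorem follows from

$$\frac{q+J+g(s+3)}{J(s+2)}=\frac1H+\frac{(H-2)(2s+3)}{Hs(s+2)}<\frac1H+\frac2s.\qquad∎$$

### A.4. Proof of Theorem 4

Describe a location by the pair (outstanding mass, available mass). We use two kinds of subperiod.

- A *pickup* has $P=0$, so rented vehicles become outstanding.
- A *return* has zero demand. It delivers specified outstanding masses, and all other routing rows are zero.

Neither earns revenue, by the definition of $R$.

*Folding a pair.* Suppose that location $U$ holds $(A,B)$, location $V$ holds $(C,D)$, and location $W$ is empty. Given demands $a,b\ge0$, write $A_1=\min(A,a)$ and $A_2=(A-a)^+$, and define $B_1,B_2$ likewise from $b$. Let $A'=A_2+B_2$ and $B'=A_1+B_1$.

Each row below is a pickup followed by a return, and shows the resulting state. Listed pickups have demand 1 unless another demand is given.

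| Pickup | Return | $U$ | $V$ | $W$ |
|---|---|---|---|---|
| none | $V\to W$ | $(A,B)$ | $(0,D)$ | $(0,C)$ |
| $V$ | $U\to V$ | $(0,B)$ | $(D,A)$ | $(0,C)$ |
| $b$ at $U$; $W$ | $U\to W$ | $(0,B_2)$ | $(D,A)$ | $(C,B_1)$ |
| $U$ | $V\to U$ | $(B_2,D)$ | $(0,A)$ | $(C,B_1)$ |
| $a$ at $V$ | $V\to W$ | $(B_2,D)$ | $(0,A_2)$ | $(C,B')$ |
| none | $U\to V$ | $(0,D)$ | $(0,A')$ | $(C,B')$ |
| $U$ | $W\to U$ | $(D,C)$ | $(0,A')$ | $(0,B')$ |
| $V$; $W$ | $W\to V$ | $(D,C)$ | $(A',B')$ | $(0,0)$ |
| none | $U\to W$ | $(0,C)$ | $(A',B')$ | $(0,D)$ |
| $U$; $W$ | $W\to U$ | $(C,D)$ | $(A',B')$ | $(0,0)$ |

In 20 subperiods, $(A,B)$ becomes $(A',B')$ and exchanges places with the other pair.

Suppose the pair has a known total mass $\zeta$, and call $z=mA$ its *value*. For $0\le u\le v\le1\le m\zeta$, the demands $a=v/m$ and $b=\zeta-u/m$ implement the *fold*

$$z\mapsto(z-v)^++(u-z)^+.\tag{A.6}$$

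The resulting sales depend on $u,v$ only through $\min(z,v)$ and $\max(z,u)$.

*Reference law.* Let $k$ be the least integer with $K:=\lfloor2^k/m\rfloor^m\ge16T$, and let $\eta=2^{-k-2-\lceil\log_2k\rceil}$. Draw independent uniform bits $b_{j,\ell,\pm}\in\{0,1\}$ for $j\le m$ and $\ell\le k$, and an independent uniform sign $\varepsilon$. The day has five stages.

1. **Encode.** Pick up everything, then return with $P_{ij}=\mathbf 1\{j\le m,\ j\ne i\}/m$. Location $j\le m$ now holds $(y_j/m,(1-y_j)/m)$, a pair of value $y_j$. Location $n$ is empty.
2. **Fold at random.** For each pair $j$ and $\ell=1,\dots,k$, apply (A.6) with $u=2^{-\ell}-\eta b_{j,\ell,-}$ and $v=2^{-\ell}+\eta b_{j,\ell,+}$. The *side* of this fold is $+$ if $z\ge2^{-\ell}$, and $-$ otherwise. The new value is $(|z-2^{-\ell}|-\eta b_{j,\ell,\mathrm{side}})^+\in[0,2^{-\ell}]$. We say that the bit on that side is *read*. The other bit does not affect sales.
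3. **Add.** Return all outstanding masses to location $n$, pick up everything, and return the other locations' masses to $n$. This leaves one pair, of mass 1. Its value $Z\le m2^{-k}\le1$ is the sum of the previous values.
4. **Extract the parity.** Apply (A.6) with $u=v=1/2,1/4,\dots,\eta$ in turn. The final value $Y$ lies in $[0,\eta]$. If $Z/\eta$ is an integer, only the last fold changes its parity, so $Y=\eta\mathbf 1\{Z/\eta\text{ is even}\}$.
5. **Collect.** In at most four subperiods, deliver the masses $Y/m$ and $1-Y/m$ to two empty locations other than location 1. This is possible as $n\ge4$. In each of the remaining $H'$ subperiods, put round-trip demand 1 at the first of these locations if $\varepsilon=1$, and at the second otherwise.

We have $mk=\log_2T+O_n(1)$ and $m\ge3$. For large $T$, the number of subperiods before the round trips is therefore at most

$$9+20\big(mk+\log_2(1/\eta)\big)\le20(m+2)k\le35\log_2T.$$

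Hence $H'\ge H/2$. The revenue is

$$R=H'\Big(\frac12+\varepsilon\Big(\frac Ym-\frac12\Big)\Big).\tag{A.7}$$

*Alternatives.* Consider the $K$ points of $\Delta_{n-1}$ whose first $m$ coordinates are midpoints of dyadic intervals of length $2^{-k}$ contained in $[0,1/m]$.

If all bits are zero, the values of such a point in stage 2 remain odd multiples of $2^{-k-1}$ and end at $2^{-k-1}$. The folds can then be inverted from their sides, so distinct points have distinct side arrays $\sigma\in\{+,-\}^{m\times k}$.

For general bits, each value is perturbed by at most $k\eta\le2^{-k-2}$. The sides are therefore unchanged, and the positive part in stage 2 never truncates. Since $y_j/\eta$ and $2^{-\ell}/\eta$ are even integers for $\ell\le k$, at this point

$$Z/\eta\equiv\chi_\sigma:=\sum_{j,\ell}b_{j,\ell,\sigma_{j\ell}}\pmod2.\tag{A.8}$$

For each of these $K$ arrays, define $\mu_\sigma$ by keeping the bits uniform and setting $\mathbb E_\sigma[\varepsilon\mid b]=\frac12(-1)^{\chi_\sigma}$. Let $\varphi_\sigma(y)$ be the probability that action $y$ produces the side array $\sigma$.

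*Information.* The signal consists of $\varepsilon$ and the bits read, so $\beta=0$. Given the bits read, the unread bits are independent and uniform.

If the side array differs from $\sigma$, then $\chi_\sigma$ contains an unread bit, and $\varepsilon$ is conditionally uniform. Otherwise the likelihood ratio is $1\pm\frac12$. By (A.1), condition 3 holds with $\kappa=1/4$.

*Revenue gap.* Since $\mathbb E_\sigma\varepsilon=0$, (A.7) gives

$$V_\sigma(y)=\frac{H'}2+\frac{H'}m\,\mathbb E_\sigma[\varepsilon Y].$$

The value $Y$ is determined by $y$ and the bits read, so $\mathbb E_\sigma[\varepsilon Y]\le\eta\varphi_\sigma(y)/2$. At the point associated with $\sigma$, (A.8) gives $\mathbb E_\sigma[\varepsilon Y]=\eta/4$.

Lemma A.1 applies with $\bar V=H'/2$, $\alpha=H'\eta/(4m)$ and $B=2$, because $K\ge16T$. The regret is at least $HT\eta/(16m)$, and $\eta=\Omega_n(T^{-1/m}/\log T)$. ∎

## B. Analysis of Algorithm 1

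The flow cost $M$ is subadditive. Shipping directly gives $M(u)\le\bar c|u|/2$ for every zero-sum $u$. Hence $|M(u)-M(u')|\le\bar c|u-u'|/2$.

### B.1. Proof of Lemma 1

We use the principle that maps preserving order and mass are nonexpansive (Crandall and Tartar 1980).

The update (1) is monotone in $(x^k,\gamma^k)$. By induction, $x^k(z)\le x^k(z')$ and $\gamma^k(z)\le\gamma^k(z')$. Therefore

$$w^k(z)=\min\big(x^k(z),w^k(z')\big),$$

and the trajectory from $z$ can be computed recursively from the observed data.

The update also preserves total mass, so

$$|w^k(z')-w^k(z)|\le|x^k(z')-x^k(z)|\le|z'|-|z|.$$

The revenues thus differ by at most $H\bar l(|z'|-|z|)$. The arguments of $M$ differ by at most $2(|z'|-|z|)$ in norm, which contributes at most $\bar c(|z'|-|z|)$. ∎

### B.2. Proof of Theorem 3

Let $F(z)=\mathbb Ef(z,\omega)$, and let $y^*$ minimize $F$ on $\Delta_{n-1}$. Note that $F(0)=0$ and $|F(y)|\le\Lambda$ on the simplex.

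*Reduction to the surrogate.* As in JSS, we use $M(y_{t+1}-x_{t+1})\le M(y_{t+1}-y_t)+M(y_t-x_{t+1})$. The total cost of a base-stock policy is within $\bar c$ of its total surrogate cost. Hence

$$\mathrm{Regret}(T)\le2\bar c+\mathbb E\sum_{t\le T}\big(F(y_t)-F(y^*)\big)+\mathbb E\sum_{t<T}M(y_{t+1}-y_t).\tag{B.1}$$

*Size of the tree.* After scaling by $n2^\ell$, a level-$\ell$ node is a nonnegative integer vector whose sum lies between $n2^\ell-m$ and $n2^\ell$. The number of nodes at that level is at most

$$n\binom{n2^\ell+m}m\le2^m(3e\,2^\ell)^m\le K_\ell.$$

In particular, there are at most $2T$ nonroot nodes.

*Movement.* Suppose the paths on consecutive days first differ at level $\ell$. Both actions dominate the same level-$(\ell-1)$ node, so (3) gives $M(y_{t+1}-y_t)\le s_\ell$. This happens at most $T/\tau_\ell\le2\sqrt{K_\ell T}$ times.

*Confidence bounds.* By Lemma 1 and (3), the records at a level-$\ell$ node $v$ are observable and lie in $[-s_\ell,s_\ell]$. The path is chosen before the day is drawn, so successive records form an initial segment of an i.i.d. sequence with mean $g(v)=F(v)-F(\mathrm{parent}(v))$.

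By Hoeffding's inequality and a union bound, with probability at least $1-4/T$, every mean of $N$ records is within $s_\ell\sqrt{6\log T/N}$ of $g(v)$. The complement contributes at most $8\Lambda$ to (B.1). We work on the good event from now on.

A subscript $t$ denotes a value at the start of day $t$, and $N_t(v)$ is the number of records at $v$. Then

$$0\le g(v)-B_t(v)\le2s_\ell\sqrt{\frac{6\log T}{\max(N_t(v),1)}}.\tag{B.2}$$

It follows that $U_t(v_0)\le F([y^*]_L)\le F(y^*)+2^{-L}\Lambda$. Along the path of day $t$, the definition of $U$ gives

$$\sum_{\ell=1}^LB_t(v_\ell)=U_t(v_0)+\sum_{\ell=1}^LA_{t,\ell},\qquad A_{t,\ell}=U_t(v_\ell)-\min_{v\text{ child of }v_{\ell-1}}U_t(v).$$

Since $F(y_t)\le\sum_\ell g(v_\ell)+2^{-L}\Lambda$, we obtain

$$F(y_t)-F(y^*)\le2^{1-L}\Lambda+\sum_\ell\big(g(v_\ell)-B_t(v_\ell)\big)+\sum_\ell A_{t,\ell}.\tag{B.3}$$

*Estimation error.* By (B.2), a node visited $N$ times contributes at most $4s_\ell\sqrt{6N\log T}$ to the first sum in (B.3), over all days. By Cauchy–Schwarz, level $\ell$ contributes at most $4s_\ell\sqrt{6K_\ell T\log T}$.

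*Delayed switching.* At a level-$\ell$ node, $U_t(v)$ is nondecreasing in $t$ and lies in $[-2s_\ell,2s_\ell]$. The node $v_\ell$ was a minimizer at the start of its block of $\tau_\ell$ days. So $A_{t,\ell}$ is at most the increase in $U(v_\ell)$ since that time. Summing over blocks and nodes gives

$$\sum_tA_{t,\ell}\le4s_\ell\tau_\ell K_\ell\le4s_\ell\sqrt{K_\ell T}.$$

*Combining the bounds.* For an absolute constant $C'$,

$$\mathrm{Regret}(T)\le C'\Lambda\Big(1+2^{-L}T+\sqrt{T\log T}\sum_{\ell=1}^L(17\cdot2^\ell)^{m/2-1}\Big).$$

Let $X=(T/\log T)^{1/m}$, so that $17\cdot2^L\le X<34\cdot2^L$ and $2^{-L}T\le34T/X$. The sum is $O(1)$ for $m=1$, equals $L=O(\log T)$ for $m=2$, and is $O(X^{m/2-1})$ for $m\ge3$. Since $\sqrt{T\log T}=TX^{-m/2}$, these give the three stated bounds.

If $L$ does not exist, then $X<34$. By (B.1), a fixed level then has regret $O(\Lambda T)=O(\Lambda T/X)$, which is within the stated bounds. ∎
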